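\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\TV}{TV}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\grad}{\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Tangent differential privacy from the reciprocal density]{Tangent differential privacy from the reciprocal of the Gibbs density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Tangent differential privacy measures how fast the log-density of a randomized output moves when one given data distribution is perturbed. Ying proved that entropically regularized risk minimization has this property for the total variation and Wasserstein distances. This note gives a simpler proof, which treats both distances by one comparison of positive integrands and needs no formula for the differential. For total variation, it also halves the constant. The resulting constants are optimal.
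\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A private learning algorithm should respond only weakly to a small change in its data. Tangent differential privacy, introduced by Ying \cite{ying}, asks for this at a single data distribution $p$: the logarithm of the output density must have a bounded differential there. The main result of \cite{ying} concerns the Gibbs distribution of a risk $r(w,x)\ge0$ at inverse temperature $\beta$. It bounds the differential by $2\beta R$ in two situations: for the total variation distance when $|r|\le R$ (Theorem 4), and for the Wasserstein distance when $\|r(w,\cdot)\|_{\dot H^1(p)}\le R$ for all $w$ (Theorem 6). Throughout, statements and theorem numbers from \cite{ying} refer to its arXiv version.

The proof in \cite{ying} computes the kernel of the differential of the Gibbs map and passes to the logarithm by the chain rule. It then splits the result into two terms and estimates them for each distance. We avoid these steps by looking at the {\em reciprocal} of the Gibbs density. This is an integral of exponentials of linear functions of $p$, with no denominator. If each exponential changes by a bounded factor, the integral changes by at most that factor, and the theorem follows.

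{\bf Related work.} Sampling from the Gibbs distribution is the exponential mechanism of McSherry and Talwar \cite{mt}, whose privacy proof estimates the numerator and the normalizing constant separately. The work closest to ours is the bounded range analysis of Durfee and Rogers \cite{dr} and of Dong, Durfee, and Rogers \cite{ddr}; see also \cite{rs}. There, the normalizing constants are cancelled in a cross ratio of four probabilities. Passing from the cross ratio to privacy takes a second step, namely that the log-ratio of two probability densities can be neither everywhere positive nor everywhere negative. This step also appears in the recent study \cite{mm} of Gibbs samplers.

The idea of imposing the hypothesis on differences of risks comes from \cite[Section 2.1]{ddr}, and our inequality \eqref{eq:finite} is Proposition 2 of that paper in the present notation. Our identity \eqref{eq:recip} is the familiar rewriting $e^a/(e^a+e^b)=1/(1+e^{b-a})$ of the logistic function, for a general output space. We claim no novelty for either. The point of this note is that the identity gives the inequality in one step, and with it both of Ying's privacy theorems. No result from these papers is assumed.

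{\bf Contents.} Section \ref{sec:tp} fixes the notation and recalls the definition. Section \ref{sec:rm} proves the theorem and specializes it to the two distances. It then turns to the two auxiliary bounds of \cite{ying}, one of which needs a corrected hypothesis. Section \ref{sec:disc} contains closing comments.

\section{Tangent differential privacy}\label{sec:tp}

Write $X$ for the data space and $W$ for the output space. Distributions in $\P(W)$ are identified with their densities against a fixed $\sigma$-finite measure $dw$. A randomized algorithm is a map $A:\P(X)\to\P(W)$. We fix $p\in\P(X)$ and set $q=Ap$. Perturbations $\eps$ of $p$ belong to a normed space $T_p$, and $\ip{g}{\eps}=\int g(x)\eps(x)dx$ denotes their action on a function $g$. Two choices of $T_p$ are considered in \cite{ying}.

\begin{example}\label{ex:tv}
  For the total variation distance, $T_p$ consists of the finite signed measures of total mass zero, with $\|\eps\|_{\TV}=|\eps|(X)$. Thus
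  \begin{equation}\label{eq:dualtv}
    |\ip{g}{\eps}|\le \sup_x|g(x)|\cdot\|\eps\|_{\TV}.
  \end{equation}
\end{example}

\begin{example}\label{ex:w}
  For the Wasserstein-2 distance, $T_p=\dot H^{-1}(p)$ consists of the divergences $\eps=\grad\cdot(fp)$ of vector fields $f\in L^2(p)$. The norm of $\eps$ is the least possible $\|f\|_{L^2(p)}$. The pairing is understood through integration by parts, $\ip{g}{\eps}=-\int\grad g\cdot f\,dp$, with $f$ the minimizer. Setting $\|g\|_{\dot H^1(p)}=\|\grad g\|_{L^2(p)}$, the Cauchy--Schwarz inequality reads
  \begin{equation}\label{eq:dualw}
    |\ip{g}{\eps}|\le \|g\|_{\dot H^1(p)}\|\eps\|_{\dot H^{-1}(p)}.
  \end{equation}
\end{example}

\begin{defn}[\cite{ying}]
  The algorithm $A$ has {\em tangent differential privacy} at $p$ for $(\|\cdot\|,L^\infty)$ with bound $C$ when the differential of $\log\circ A$ at $p$ obeys
  \[
  \|D(\log\circ A)_p\,\eps\|_{L^\infty}\le C\|\eps\|\qquad\text{for all }\eps\in T_p.
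  \]
\end{defn}

\section{Risk minimization}\label{sec:rm}

Let $r(w,x)$ be a measurable real-valued risk, put $r_w=r(w,\cdot)$, and let $\beta>0$. Risk minimization with entropic regularization of strength $\beta^{-1}$ outputs the Gibbs density
\begin{equation}\label{eq:gibbs}
  (Ap)(w)=\frac{e^{-\beta\ip{r_w}{p}}}{\int_W e^{-\beta\ip{r_v}{p}}dv}.
\end{equation}
So that $\log q$ is defined, each $\ip{r_w}{p}$ is taken to be finite, and the denominator finite and positive. The data enter \eqref{eq:gibbs} only through the pairing. We therefore use the same formula for $A(p+\eps)$, whether or not $p+\eps$ is a positive measure.

Dividing the denominator by the numerator gives
\begin{equation}\label{eq:recip}
  \frac{1}{(Ap)(w)}=\int_W e^{\beta\ip{r_w-r_v}{p}}\,dv.
\end{equation}

\begin{theorem}\label{thm:main}
  Let $\|\cdot\|$ be any norm on $T_p$. If $|\ip{r_w-r_v}{\eps}|\le L\|\eps\|$ for all $w,v\in W$ and $\eps\in T_p$, then
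  \begin{equation}\label{eq:finite}
    \|\log A(p+\eps)-\log Ap\|_{L^\infty}\le\beta L\|\eps\|\qquad\text{for all }\eps\in T_p,
  \end{equation}
  and $A$ has tangent differential privacy at $p$ for $(\|\cdot\|,L^\infty)$ with bound $\beta L$.
\end{theorem}

\begin{proof}
  Replacing $p$ by $p+\eps$ multiplies the positive integrand in \eqref{eq:recip} by a factor between $e^{-\beta L\|\eps\|}$ and $e^{\beta L\|\eps\|}$. The same is then true of the integral, so $A(p+\eps)$ is well defined and \eqref{eq:finite} holds. To bound the differential, apply \eqref{eq:finite} to $t\eps$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{remark}\label{rem:exist}
  The existence of the differential, which is taken for granted in \cite{ying}, also follows from \eqref{eq:recip}. The integrand there equals $q(v)/q(w)$, so
  \[
  \frac{(Ap)(w)}{(A(p+\eps))(w)}=\int_W q(v)e^{\beta\ip{r_w-r_v}{\eps}}dv
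  =1+\beta\int_W q(v)\ip{r_w-r_v}{\eps}dv+O(\|\eps\|^2).
  \]
  The error is uniform in $w$ because the exponent is at most $\beta L\|\eps\|$ in absolute value. Taking logarithms shows that $\eps\mapsto\log A(p+\eps)-\log Ap$ is Fr\'echet differentiable at $0$ as a map into $L^\infty$. Its differential is the negative of the linear term above, which is the operator estimated in \cite{ying}.
\end{remark}

\subsection{Total variation distance on $\P(X)$}

The first half of Ying's result is \cite[Theorem 4]{ying}. Risks are nonnegative in that paper, so the second assertion below improves its constant under the same hypotheses.

\begin{corollary}\label{cor:tv}
  If $|r|\le R$, then $A$ has tangent differential privacy at $p$ for $(\TV,L^\infty)$ with bound $2\beta R$. If $0\le r\le R$, the bound is $\beta R$.
\end{corollary}

\begin{proof}
  By \eqref{eq:dualtv}, Theorem \ref{thm:main} applies with $L=\sup_{w,v,x}|r(w,x)-r(v,x)|$.
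\end{proof}

\subsection{Wasserstein distance on $\P(X)$}

The second half is \cite[Theorem 6]{ying}.

\begin{corollary}\label{cor:w}
  If $\|r_w\|_{\dot H^1(p)}\le R$ for all $w$, then $A$ has tangent differential privacy at $p$ for $(\dot H^{-1}(p),L^\infty)$ with bound $2\beta R$.
\end{corollary}

\begin{proof}
  By \eqref{eq:dualw}, Theorem \ref{thm:main} applies with $L=2R$.
\end{proof}

This finishes the proof of the main result. Nothing below is needed for it.

\begin{remark}\label{rem:sharp}
  Neither the constant $1$ in the bound $\beta R$ of Corollary \ref{cor:tv} nor the constant $2$ in Corollary \ref{cor:w} can be lowered. Take $X=[-1,1]$, $W=\{-1,1\}$ with counting measure, and $r(w,x)=1+wx$. Let $p$ be a smooth density with compact support in $(-1,1)$ and mean $m$. Then
  \[
  (Ap)(w)=\frac{e^{-\beta wm}}{2\cosh(\beta m)},\qquad
  (D(\log\circ A)_p\,\eps)(1)=-\beta\bigl(1+\tanh(\beta m)\bigr)\ip{x}{\eps}.
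  \]
  For total variation, we have $R=2$ and choose $\eps=(\delta_1-\delta_{-1})/2$. For the Wasserstein distance, we have $R=1$ and choose $\eps=-\partial_xp$. In both cases $\|\eps\|=\ip{x}{\eps}=1$ and the claimed bound equals $2\beta$. For fixed $m>0$, the factor $1+\tanh(\beta m)$ tends to $2$ as $\beta\to\infty$.
\end{remark}

\subsection{Bounds without the logarithm}

Theorems 3 and 5 of \cite{ying} concern $A$ rather than $\log\circ A$, under hypotheses averaged over $q$. Writing $g(w)=\beta\ip{r_w}{\eps}$, the operator in question is
\begin{equation}\label{eq:DA}
  DA_p\,\eps=-q\Bigl(g-\int_W qg\,dw\Bigr).
\end{equation}
This is the right derivative of $A(p+t\eps)=qe^{-tg}/\int qe^{-tg}dw$ at $t=0$, in total variation, whenever $g\in L^1(q)$ and $A(p+s\eps)$ is defined for some $s>0$. Indeed, convexity gives $-g\le(e^{-tg}-1)/t\le(e^{-sg}-1)/s$ for $0<t\le s$, so $e^{-tg}=1-tg+o(t)$ in $L^1(q)$ by dominated convergence.

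Part (a) below is \cite[Theorem 3]{ying}, with essentially Ying's estimate. Part (b) replaces \cite[Theorem 5]{ying}.

\begin{proposition}\label{prop:avg}
  The operator \eqref{eq:DA} obeys $\|DA_p\,\eps\|_{\TV}\le2\beta R\|\eps\|$ in each of the following cases:
  \begin{itemize}
  \item[(a)] $\|\cdot\|=\|\cdot\|_{\TV}$ and $\sup_x\int_W q(w)|r(w,x)|dw\le R$;
  \item[(b)] $\|\cdot\|=\|\cdot\|_{\dot H^{-1}(p)}$ and $\int_W q(w)\|r_w\|_{\dot H^1(p)}dw\le R$.
  \end{itemize}
\end{proposition}

\begin{proof}
  We have $\|DA_p\,\eps\|_{\TV}\le2\int q|g|dw\le2\beta R\|\eps\|$. The last step is Tonelli's theorem in case (a) and \eqref{eq:dualw} in case (b).
\end{proof}

\begin{remark}
  Theorem 5 of \cite{ying} asserts (b) with the norm outside the integral, that is, assuming only $\|\int_W q(w)r_w\,dw\|_{\dot H^1(p)}\le R$. That statement is false, since gradients of nonnegative risks can cancel. In the example of Remark \ref{rem:sharp} with $m=0$, the density $q$ is uniform and $\int_W q(w)r_w\,dw\equiv1$, so the assumption holds with $R=0$. Yet $\eps=-\partial_xp$ gives $(DA_p\,\eps)(w)=-\beta w/2$, whose total variation is $\beta>0$. The privacy theorems of \cite{ying} do not depend on this statement.
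\end{remark}

\section{Discussion}\label{sec:disc}

Tangent differential privacy of the Gibbs distribution follows from monotonicity of the integral in \eqref{eq:recip}. The distance on $\P(X)$ matters only through the dual norm of the differences $r_w-r_v$. We close with two comments on the finite bound \eqref{eq:finite}.
\begin{itemize}
\item For total variation, it has no remainder term. Deleting one of $N\ge2$ samples moves the empirical distribution by at most $2/N$. For $0\le r\le R$, the output probabilities therefore change by a factor of at most $e^{2\beta R/N}$, in agreement with the classical guarantee of \cite{mt}.
\item In the Wasserstein case, it involves the linearized norm $\|p'-p\|_{\dot H^{-1}(p)}$. A bound in terms of the Wasserstein distance itself needs more than the hypothesis of Corollary \ref{cor:w}, which says nothing about $r$ away from the support of $p$.
\end{itemize}

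\end{document}
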